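# Weight-Preserving Simulated Tempering without Idealised Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight-preserving simulated tempering is known to converge to skew Brownian motion, with complexity $O(d[\log d]^2)$, under three idealisations: the modes are i.i.d. products, the chain mixes instantly within them, and it changes mode perfectly at the hottest temperature and never elsewhere. We prove a diffusion limit which needs none of these. It covers the algorithm run with random-walk Metropolis moves on mixtures of strongly log-concave densities. The limit lives on a tree recording where the modes merge, and it gives the exact asymptotics of the spectral gap and of the total variation distance of the whole chain. We also show that for modes of different scales, weight preservation alone leaves the relaxation time exponential in $d$. A ladder which also matches the shapes of the modes removes this obstruction and mixes in order $d$ iterations. For Gaussian modes of different scales, no log-concave ladder improves on this by more than a factor $\log d$.

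**Keywords:** Simulated Tempering · MCMC · Multimodality · Diffusion Limit · Walsh Brownian Motion

## 1 Introduction

Suppose that we wish to sample from a mixture $\pi=\sum_{j=1}^J w_jg_j$ on $\mathbb R^d$ whose components, or modes, are far apart. A Markov chain with local proposals will remain in one mode for a very long time. Simulated tempering (Marinari and Parisi 1992) lets the chain escape along a ladder of flatter targets. The usual targets $\pi^\beta$ can distort the weights $w_j$ exponentially in $d$, which causes torpid mixing (Woodard et al. 2009).

Tawn, Roberts and Rosenthal (2020), henceforth TRR, proposed targets which keep the weights fixed. Their main theorem says that the temperature process of an idealised version of their algorithm converges to skew Brownian motion. The idealisation prescribes how the chain moves both within and between modes, so the behaviour of the algorithm itself is left open.

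In this paper we prove a limit theorem, Theorem 2, which contains theirs. It replaces the idealisations by conditions that we verify for random-walk Metropolis (RWM). Its conclusion is also stronger, since it describes the convergence of the full $(d+1)$-dimensional chain. Our other results are as follows.

- For modes of a common shape the order $d[\log d]^2$ is correct, but the limit is a diffusion on a tree. For Gaussian modes we find the exact constant (Theorem 3).
- For modes of different scales the same algorithm is exponentially slow, however hot the ladder becomes (Theorem 1).
- A shape-matched ladder mixes in $\Theta(d)$ iterations for well-conditioned, well-separated log-concave modes of arbitrary shapes. For Gaussian modes it has the skew or Walsh Brownian limit, with no assumption about mixing (Theorem 4).

Section 2 sets up the algorithm and reviews earlier work. Section 3 presents the obstruction and the new ladder. Section 4 contains the diffusion limit and the complexity results, and Section 5 concludes. The proofs are in the Appendix.

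## 2 Tempering Algorithms

Throughout, $J\ge2$ and the weights $w_j>0$ are fixed, while the densities and kernels depend on $d$. The positive constants $c,C$ do not depend on $d$.

A *weight-preserving ladder* consists of probability densities $g_{j,k}$, for $k=0,\dots,n$, with $g_{j,0}=g_j$. The target at level $k$ and the joint target are
$$\pi_k=\sum_jw_jg_{j,k},\qquad \Pi(k,x)=\frac{\pi_k(x)}{n+1}.\tag{1}$$
As in Section 5.1 of TRR, we take these targets as given. Their choice is $g_{j,k}\propto g_j^{\beta_k}$.

The temperature kernel $T$ proposes $k'=k\pm1$ with equal probabilities and accepts with probability $1\wedge\pi_{k'}(x)/\pi_k(x)$. Proposals off the ladder are rejected. The kernel $R$ updates $x$ by a $\pi_k$-reversible kernel $R_k$. One iteration is
$$P=R^mTR^m.\tag{2}$$
This is simulated tempering with $2m$ local updates between temperature moves, observed halfway through each block.

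Norms and inner products are those of $L^2(\Pi)$ unless indicated. For a reversible kernel $M$ with stationary transition $(Z,Z')$, write $\mathcal E_M(f)=\frac12\mathbb E[f(Z')-f(Z)]^2$. The spectral gap is $\mathrm{Gap}=\inf_f\mathcal E_P(f)/\mathrm{Var}_\Pi f$, and its reciprocal is the relaxation time.

### 2.1 Optimal Scaling and Diffusion Limits

Atchadé et al. (2011) and Roberts and Rosenthal (2014) treated i.i.d. targets with instant mixing at each temperature. They obtained spacings of order $d^{-1/2}$, the optimal acceptance rate $0.234$, and a diffusion limit. TRR extended the limit to two modes, with a fixed hottest temperature and a proportionality condition on the Fisher informations. They argued heuristically that $\beta_{\min}\approx d^{-2}$ suffices, which leads to the order $d[\log d]^2$.

The closest later result we know is that of Roberts et al. (2022), for the annealed leap-point sampler of Tawn et al. (2021). It gives a skew Brownian limit and the order $d[\log d]^2$, or $d$ when temperature moves also rescale the state. It retains all three idealisations.

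### 2.2 Rapid and Torpid Mixing

A separate literature bounds the mixing of non-idealised chains. Ge et al. (2018) and Zhou (2025) give polynomial bounds for mixtures of translates of one log-concave density; see also Qin (2026). Lee and Santana-Gijzen (2025) give polynomial bounds for a reweighted leap-point sampler supplied with a point in each mode. Rudzis (2026) treats parallel tempering for two isotropic Gaussians whose log-heights differ by $O(1)$. These results do not identify a limit process or a leading constant.

We sharpen the decomposition of Ge et al. (2018) until it loses nothing asymptotically, and then use convergence of Dirichlet forms (Mosco 1994; Kuwae and Shioya 2003). Zanella et al. (2017) brought that technique to MCMC scaling. Barret and von Renesse (2014) applied it to the graph diffusions of Freidlin and Wentzell (1993).

## 3 Shape-Matched Tempering

Fix $\kappa\ge1$. Call a density $g\propto e^{-U}$ on $\mathbb R^d$ *regular* if $U$ is $C^2$ and $I\preceq\nabla^2U\preceq\kappa I$. No product structure is required.

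### 3.1 Weight Stabilised Gaussian Mixtures

**Definition 1 (Power algorithm).** For fixed $\ell,\theta>0$, take
$$g_{j,k}\propto g_j^{\beta_k},\qquad\beta_k=e^{-\ell k/\sqrt d},\qquad n=\lceil\theta\ell^{-1}\sqrt d\log d\rceil,\tag{3}$$
so that $\beta_n\sim d^{-\theta}$. Let $R_k$ be RWM for $\pi_k$ with $N(0,I/(\kappa\beta_kd))$ increments.

Heating makes the locations of Gaussian modes irrelevant, but it leaves their relative shapes unchanged. For $g_j=N(\mu_j,\Sigma_j)$ we measure the mismatch by
$$S_{ij}=\frac12\log\frac{\det\frac12(\Sigma_i+\Sigma_j)}{\sqrt{\det\Sigma_i\det\Sigma_j}},\qquad S=\max_{\emptyset\ne Q\subsetneq\{1,\dots,J\}}\ \min_{i\in Q,\,j\notin Q}S_{ij}.$$

**Theorem 1.** *Let $g_{j,k}=N(\mu_j,\Sigma_j/\beta_k)$.*

*(a) Suppose that $|\log(\beta_{k+1}/\beta_k)|\le\ell/\sqrt d$ for all $k$, and that each $R_k$ is RWM with any symmetric increment law. Then for all $n$ and $m$,*
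$$\mathrm{Gap}\le Cm\exp\{-(\sqrt S-\ell/4)_+^2\}.$$

*(b) If the $g_j$ are regular and $|\mu_i-\mu_j|^2\le d^\theta$ for all $i,j$, then the power algorithm has $\mathrm{Gap}\ge c\,e^{-2S}(d\log d)^{-2}$.*

*In the setting of (b), with $m$ polynomial in $d$, the relaxation time is therefore polynomial if and only if $S=O(\log d)$.*

**Remark 1.** For two modes with $\Sigma_1=\sigma^2\Sigma_2$, we have $e^{-S}=[2\sigma/(1+\sigma^2)]^{d/2}$. The Gaussian simulation of TRR has $\sigma=3$ and $d=10$, where this is about $0.08$. At $d=100$ it is below $10^{-11}$. TRR warned that unequal mode heights can hinder RWM at the hottest level. Theorem 1 shows that no choice of $\beta_{\min}$ or of increment law avoids the problem. It does not contradict their theorems, which concern the idealised process.

### 3.2 Shape-Matched Targets

Let $g_j\propto e^{-U_j}$ be regular, with mode points $\mu_j$. Put $D=\max|\mu_i-\mu_j|$, and let $E$ be the orthogonal projection onto the span of the differences $\mu_i-\mu_j$. We first give the modes a common shape, and then heat only the directions that separate them.

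**Definition 2 (Shape-matched algorithm).** Let $n_1=\lceil\sqrt d/\ell\rceil$, $n_2=\lceil\log_2D\rceil$ and $n=n_1+n_2$. Put
$$V_j(x)=U_j(x)-\tfrac12|x-\mu_j|^2,\qquad g_j^{(s)}\propto e^{-U_j+sV_j},\quad0\le s\le1 .$$

- For $k\le n_1$, take $g_{j,k}=g_j^{(k/n_1)}$, and let $R_k$ be RWM with $N(0,I/(\kappa d))$ increments.
- For $k=n_1+l$, put $M_l=I+(2^l-1)E$. Take $g_{j,k}=N(\mu_j,M_l^2)$, and let $R_k$ be RWM with $N(0,M_l^2/(\kappa d))$ increments.

When $g_j=N(\mu_j,\Sigma_j)$, the *Gaussian version* uses $g_{j,k}=N(\mu_j,\Sigma_j^{1-k/n_1})$ for $k\le n_1$ instead.

The first stage applies a geometric bridge (see e.g. Neal 2001) to each mode. Tawn et al. (2021) also make the modes Gaussian before moving between them, which they do by cooling. Restricting the tempering to the affine span of the means appears in Rudzis (2026).

## 4 Diffusion Limit and Computational Complexity

### 4.1 Assumptions

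Consider ladders (1) on any Polish state spaces, with $n\to\infty$ as $d\to\infty$. The acceptance rate within mode $j$ between levels $k$ and $k+1$ is $a_{j,k}=\int g_{j,k}\wedge g_{j,k+1}$.

**(A1) Acceptance rates.** We have $a_{j,k}\ge a_*$ for a constant $a_*>0$. There are measurable $a_j:[0,1]\to[a_*,1]$ such that, for each $s$,
$$\frac1n\sum_{k<sn}\frac1{a_{j,k}}\to\rho_j(s):=\int_0^s\frac{dr}{a_j(r)}.$$

Given the lower bound, the convergence always holds along a subsequence, by the Arzelà–Ascoli theorem.

**(A2) Local mixing.** Each $R_k$ is positive semidefinite on $L^2(\pi_k)$, and for some $\gamma=\gamma(d)>0$ and all $f,k$,
$$\mathcal E_{R_k}(f)\ge\gamma\sum_jw_j\mathrm{Var}_{g_{j,k}}f,\qquad\mathcal E_{R_n}(f)\ge\gamma\,\mathrm{Var}_{\pi_n}f.\tag{4}$$
Moreover $m\gamma\to\infty$, however slowly.

The last two assumptions involve fixed *merging points* $\tau_{ij}=\tau_{ji}$. These satisfy $\tau_{jj}=0$, $\tau_{ij}\in(0,1]$ for $i\ne j$, and the ultrametric inequality $\tau_{ij}\le\max(\tau_{il},\tau_{lj})$.

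**(A3) Merging.** For each $\epsilon>0$, $\int|g_{i,k}-g_{j,k}|\to0$ uniformly over $k/n\ge\tau_{ij}+\epsilon$.

**(A4) Separation.** There is a mode assignment $A(k,x)\in\{1,\dots,J\}$ such that, for each $\epsilon>0$:

- $g_{j,k}\{x:A(k,x)=i\}\to0$ uniformly over $k/n\le\tau_{ij}-\epsilon$;
- a stationary transition of $R^m$, or of $T$, is an $\epsilon$-leak with probability $o(n^{-2})$.

Here a transition from $z=(k,x)$ to $z'$ is an *$\epsilon$-leak* if $k/n\le\tau_{A(z)A(z')}-\epsilon$. The assignment $A$ is used only in the analysis.

### 4.2 Main Results

Form a metric tree $\Gamma$ from $J$ copies of $[0,1]$ by identifying $(i,s)$ with $(j,s)$ whenever $s\ge\tau_{ij}$. Let $\nu$ be the image on $\Gamma$ of $\sum_jw_j\delta_j\otimes ds$. Let $\mathcal H$ consist of the $F\in C(\Gamma)$ for which each $F_j=F(j,\cdot)$ lies in the Sobolev space $H^1[0,1]$, and set
$$\mathcal E(F)=\frac12\sum_jw_j\int_0^1a_j(s)F_j'(s)^2\,ds.\tag{5}$$

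The space $\mathcal H$ embeds compactly and densely in $C(\Gamma)$. Hence this Dirichlet form on $L^2(\nu)$ defines a Feller diffusion $B$, with spectral gap $\lambda=\min\mathcal E(F)/\mathrm{Var}_\nu F>0$. Along the edges its generator is $\frac12(a_jF')'$.

Let $Z_t$ be the chain (2), with iterations made at the times of a Poisson process of rate $n^2$. Define $Y(k,x)=(A(k,x),k/n)\in\Gamma$.

**Theorem 2.** *Assume (A1)–(A4). Let $Z_0=(k,X_0)$ with $X_0\sim g_{j,k}$, where $j$ is fixed and $k/n\to s$, and let $B_0=(j,s)$. Then as $d\to\infty$:*

*(a) $Y(Z_\cdot)$ converges weakly to $B$ in the Skorokhod topology;*

*(b) $n^2\,\mathrm{Gap}\to\lambda$;*

*(c) for every $t>0$, $\ \|\mathrm{Law}(Z_t)-\Pi\|_{TV}\to\|\mathrm{Law}(B_t)-\nu\|_{TV}$.*

**Remark 2.** If $\tau_{ij}=1$ for all $i\ne j$, then $\Gamma$ is a star. If also the $a_j$ are constant, use the coordinate $(1-s)/\sqrt{a_j}$ on leg $j$. Then (5) is the form of Walsh Brownian motion with excursion probabilities proportional to $w_j\sqrt{a_j}$, reflected at the ends of the legs. For $J=2$ this is skew Brownian motion.

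**Remark 3.** Theorems 2 and 3 of TRR are a special case. Put each mode on its own copy of $\mathbb R^d$, and let $A$ be the label of the copy. Let $R_k$ draw afresh from the current mode for $k<n$, and from $\pi_n$ for $k=n$. Then $R^m=R$ and $\gamma=1$, so (A2)–(A4) hold on a star. Lemma 2 below gives (A1) for their ladder. Under their proportionality condition it gives $a_j=2\Phi(-\ell_0/(2\sqrt{r_j}))$ in their notation, and Remark 2 recovers their excursion weights.

The next two theorems make no assumption about mixing. In both, we choose the number of local updates so that
$$m/d\to\infty\quad\text{and}\quad m\text{ is bounded by a power of }d.\tag{6}$$

**Theorem 3.** *Let $g_j(x)=g(x-\mu_j)$ with $g$ regular, and suppose that $|\mu_i-\mu_j|^2=d^{\theta_{ij}+o(1)}$ with $0<\theta_{ij}<\theta$ for $i\neq j$. Run the power algorithm with (6). Then every sequence of dimensions has a subsequence along which (A1)–(A4) hold, with $\tau_{ij}=\theta_{ij}/\theta$.*

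*If $g$ is Gaussian, no subsequence is needed and $a_j\equiv a=2\Phi(-\ell/\sqrt8)$. In that case, with $\theta_*=\max\theta_{ij}$ and with $\pi$ denoting the usual constant,*
$$\frac1{\mathrm{Gap}}\sim\frac{2\max(\theta,2\theta_*)^2}{\pi^2\,\ell^2a}\;d[\log d]^2.\tag{7}$$

The complexity discussion of TRR has two modes at distance of order $\sqrt d$, and $\theta=2$. The modes then merge halfway along the ladder, so the true limit lives on a Y-shaped tree. The constant in (7) does not depend on the weights. It is minimised by maximising $\ell^2a$, which gives $a\approx0.234$.

**Theorem 4.** *Let $g_1,\dots,g_J$ be any regular densities with $|\mu_i-\mu_j|\ge3\sqrt d$ for $i\ne j$ and $\log D=o(\sqrt d)$. Run the shape-matched algorithm with (6). Then $n\sim\sqrt d/\ell$, and every sequence of dimensions has a subsequence along which (A1)–(A4) hold, with $\Gamma$ a star.*

*No subsequence is needed, and $a_j=2\Phi(-\ell\sqrt{I_j}/2)$, in either of these cases:*

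*(a) $d^{-1}\mathrm{Var}_{g_j^{(s)}}V_j\to I_j(s)$ uniformly in $s$, as holds for translates of i.i.d. products of fixed densities;*

*(b) the Gaussian version is used and $(2d)^{-1}\mathrm{tr}[(\log\Sigma_j)^2]\to I_j$.*

*In case (b) the limit is the skew or Walsh Brownian motion of Remark 2.*

### 4.3 Complexity Order

Start at level $0$ with $X_0\sim g_j$. Define the mixing time as $n^2t$, where $t$ is the first time at which $\|\mathrm{Law}(Z_t)-\Pi\|_{TV}\le1/4$.

The limit in Theorem 2(c) tends to $1$ as $t\downarrow0$, because $\nu$ has no atoms. It tends to $0$ as $t\to\infty$. Arguing along subsequences, we obtain the following.

**Corollary 1.** *The mixing time and the relaxation time are both $\Theta(d[\log d]^2)$ iterations in Theorem 3, and both $\Theta(d)$ iterations in Theorem 4.*

For arbitrary $m$ there is a non-asymptotic bound.

**Proposition 1.** *We always have $\mathrm{Gap}\le6/n^2$. If $a_{j,k}\ge a_*$, and the $R_k$ are positive semidefinite and satisfy (4), then for every $m\ge1$,*
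$$\mathrm{Gap}\ge\frac{a_*}{8(n+1)^2}\cdot\frac{m\gamma}{1+m\gamma}.$$

In Theorem 4 we may take $\gamma=c/d$. So for any $1\le m\le d$, the shape-matched algorithm relaxes in $O(d^2)$ Metropolis steps, counting every local update.

Its number of iterations is close to the best possible for chains of the form (2).

**Proposition 2.** *Let $\pi=\frac12N(\mu_1,I)+\frac12N(\mu_2,\sigma^2I)$, with $0<\sigma\ne1$ fixed and $d\ge2$. Take any ladder (1) with log-concave $g_{j,k}$, and any RWM kernels with symmetric increments. Then the relaxation time is at least $c\,d/\log(md)$, where $c$ depends only on $\sigma$.*

## 5 Conclusion and Further Work

We have obtained a diffusion limit for weight-preserving tempering with ordinary local moves, and shown that it determines the convergence of the whole chain. Preserving the weights is enough when the modes share a shape. Modes of different scales need their shapes matched too, and the shape-matched ladder also removes the factor $[\log d]^2$.

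Several restrictions remain. The number of modes is fixed, and the RWM limits require $m/d\to\infty$. Like the theory of TRR, ours takes exactly weight-preserving targets as given. These are explicit for Gaussian modes, but otherwise involve normalising constants which must be estimated. It would be useful to include that estimation in the analysis, and to treat parallel tempering.

## 6 Appendix

### 6.1 Preliminary Estimates and Proof of Proposition 1

For densities $p,q$ and functions $u,u'$, the triangle inequality in $L^2(p\wedge q)$ gives
$$\Big(\int p\wedge q\Big)^{1/2}|\mathbb E_pu-\mathbb E_qu'|\le\Big(\int(p\wedge q)(u-u')^2\Big)^{1/2}+\sqrt{\mathrm{Var}_pu}+\sqrt{\mathrm{Var}_qu'}.\tag{8}$$
By Cauchy–Schwarz, $\int p\wedge q\ge\frac12(\int\sqrt{pq})^2$. If $p=N(\mu,\Sigma)$ and $q=N(\mu',\Sigma')$, and $e^{t_1},\dots,e^{t_d}$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, then
$$-\log\int\sqrt{pq}=\tfrac14(\mu-\mu')^{\mathsf T}(\Sigma+\Sigma')^{-1}(\mu-\mu')+\tfrac12\sum_l\log\cosh(t_l/2).\tag{9}$$
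For the pair $\Sigma_i,\Sigma_j$ the last term is $S_{ij}$.

**Lemma 1.** *Suppose that the $R_k$ are positive semidefinite and satisfy (4). For $f\in L^2(\Pi)$ put $u=R^mf$ and $\eta=m\gamma$. Let $u_{j,k}$ and $v_{j,k}$ be the mean and variance of $u(k,\cdot)$ under $g_{j,k}$. Then*
$$\|f-u\|^2\le\mathcal E_P(f),\tag{10}$$
$$\max\Big\{\sum_{j,k}w_jv_{j,k},\ \mathrm{Var}_{\pi_n}u(n,\cdot)\Big\}\le\frac{n+1}{2\eta}\mathcal E_P(f),\tag{11}$$
$$\sum_{j,\,k<n}w_ja_{j,k}(u_{j,k+1}-u_{j,k})^2\le2(n+1)(1+\eta^{-1})\mathcal E_P(f).\tag{12}$$

*Proof.* We have $\mathcal E_P(f)=\langle f,(I-R^{2m})f\rangle+\mathcal E_T(u)$. For $x\in[0,1]$, the quantity $1-x^{2m}$ is at least $(1-x^m)^2$ and at least $2m(1-x)x^{2m}$. The spectral theorem therefore gives (10) and
$$\mathcal E_P(f)\ge2m\,\mathcal E_R(u)+\mathcal E_T(u).$$
With (4), this gives (11).

Next put $e_{j,k}=\int(g_{j,k}\wedge g_{j,k+1})[u(k+1,\cdot)-u(k,\cdot)]^2$. We have
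$$\mathcal E_T(u)=\frac1{2(n+1)}\sum_{k<n}\int(\pi_k\wedge\pi_{k+1})[u(k+1,\cdot)-u(k,\cdot)]^2,$$
and $\pi_k\wedge\pi_{k+1}\ge\sum_jw_j(g_{j,k}\wedge g_{j,k+1})$. Hence
$$2(n+1)\mathcal E_P(f)\ge\sum_{j,k}w_je_{j,k}+4\eta\sum_{j,k}w_jv_{j,k}.$$
By (8) and Cauchy–Schwarz,
$$a_{j,k}(u_{j,k+1}-u_{j,k})^2\le(1+\eta^{-1})(e_{j,k}+2\eta v_{j,k}+2\eta v_{j,k+1}).$$
Summing proves (12). ∎

*Proof of Proposition 1.* The function $f(k,x)=k$ has $\mathcal E_P(f)\le\frac12$ and variance $n(n+2)/12$. This gives the upper bound.

For the lower bound, let $\bar u=\mathbb E_{\pi_n}u(n,\cdot)$. Then $\sum_jw_j(u_{j,n}-\bar u)^2\le\mathrm{Var}_{\pi_n}u(n,\cdot)$, and
$$(u_{j,k}-\bar u)^2\le2(u_{j,n}-\bar u)^2+\frac{2n}{a_*}\sum_{l<n}a_{j,l}(u_{j,l+1}-u_{j,l})^2.$$
Since $\|u-\bar u\|^2=(n+1)^{-1}\sum_{j,k}w_j[v_{j,k}+(u_{j,k}-\bar u)^2]$, Lemma 1 gives
$$\mathrm{Var}_\Pi f\le2\|f-u\|^2+2\|u-\bar u\|^2\le\Big[2+\frac{2n+3}\eta+\frac{8n(n+1)}{a_*}(1+\eta^{-1})\Big]\mathcal E_P(f).$$
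The bracket is at most $8(n+1)^2(1+\eta^{-1})/a_*$. ∎

**Lemma 2.** *Let $p_t\propto p_0e^{tV}$ for $0\le t\le1$. If $\mathrm{Var}_{p_t}V\le K$ for all $t$, then $\int p_0\wedge p_1\ge\frac12e^{-K/4}$. If, along a sequence, $\mathrm{Var}_{p_t}V\to\sigma^2$ uniformly in $t$, then $\int p_0\wedge p_1\to2\Phi(-\sigma/2)$.*

*Proof.* The function $\psi(t)=\log\int p_0e^{tV}$ has $\psi''(t)=\mathrm{Var}_{p_t}V$. So
$$\int\sqrt{p_0p_1}=\exp\{\psi(\tfrac12)-\tfrac12\psi(0)-\tfrac12\psi(1)\}\ge e^{-K/8},$$
which gives the first claim.

In the second case this integral tends to $e^{-\sigma^2/8}$. Under $p_{1/2}$, the variable $\Lambda=\log(p_1/p_0)$ has cumulant generating function
$$\psi(\tfrac12+t)-\psi(\tfrac12)-t[\psi(1)-\psi(0)]\to\sigma^2t^2/2,\qquad|t|\le\tfrac12.$$
Thus $\Lambda\Rightarrow N(0,\sigma^2)$, and
$$\int p_0\wedge p_1=\Big(\int\sqrt{p_0p_1}\Big)\,\mathbb E_{p_{1/2}}e^{-|\Lambda|/2}\to2\Phi(-\sigma/2).\qquad∎$$

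We use some standard facts about $X\sim g\propto e^{-U}$ when $\nabla^2U$ is bounded and $\nabla^2U\succeq bI$ (Bakry et al. 2014, Chapters 4 and 5). The Poincaré inequality states that $\mathrm{Var}\,V(X)\le b^{-1}\mathbb E|\nabla V|^2$. For unit vectors $e$ we have the sub-Gaussian bound $\mathbb Ee^{t\langle e,X-\mathbb EX\rangle}\le e^{t^2/(2b)}$. Integration by parts gives $\mathbb E\nabla U=0$ and $\mathbb E|\nabla U|^2=\mathbb E\Delta U$. It also gives $\mathbb E|X-\mu|^2\le d/b$, where $\mu$ minimises $U$.

In particular, if $g$ is regular then $\mathrm{Var}(\beta U)\le\kappa d$ under the density proportional to $g^\beta$. Apply Lemma 2 with $V=(\beta_k-\beta_{k+1})U$ and $K=(e^{\ell/\sqrt d}-1)^2\kappa d$. This shows that
$$a_{j,k}\ge a_*>0\quad\text{for the power algorithm with regular modes.}\tag{13}$$

**Lemma 3.** *Suppose that at each level, after a linear change of variables, the components are regular and $R_k$ is RWM with $N(0,I/(\kappa d))$ increments. Suppose that the graph joining $i$ to $j$ when $\int g_{i,n}\wedge g_{j,n}\ge\omega$ is connected. Then the $R_k$ are positive semidefinite, and (4) holds with $\gamma=c\,\omega/d$.*

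*Proof.* Let $q$ be the increment density. Both $q(x-y)$ and $\pi_k(x)\wedge\pi_k(y)$ are positive semidefinite kernels, so their product is too. Rejections add a non-negative multiplication operator. Hence $R_k$ is positive semidefinite (cf. Baxendale 2005).

Next,
$$\mathcal E_{R_k}(f)=\tfrac12\iint q(x-y)\,[\pi_k(x)\wedge\pi_k(y)]\,[f(x)-f(y)]^2\,dx\,dy.$$
A minimum of sums is at least the sum of the minima. So this dominates the $w$-weighted sum of the RWM forms of the components (cf. Lee and Santana-Gijzen 2024). By Theorem 1 of Andrieu et al. (2024), RWM with these increments on a regular density has spectral gap at least $c/(\kappa d)$, with $c$ universal. This gives the first inequality in (4).

Let $v_j=\mathrm{Var}_{g_{j,n}}f$. Applying (8) along paths in the graph shows that any two component means of $f$ differ by at most $2\omega^{-1/2}\sum_j\sqrt{v_j}$. So $\mathrm{Var}_{\pi_n}f\le C\omega^{-1}\sum_jw_jv_j$, which gives the second inequality. ∎

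### 6.2 Proof of Theorem 1

(a) The function $\chi(t)=[\frac12\log\cosh(t/2)]^{1/2}$ is $\frac14$-Lipschitz, because $\tanh^2x\le-\log(1-\tanh^2x)=2\log\cosh x$. The last term of (9) is the squared Euclidean norm of $(\chi(t_l))_{l\le d}$.

If $|k-k'|\le1$, then replacing $(\Sigma_i,\Sigma_j)$ by $(\Sigma_i/\beta_k,\Sigma_j/\beta_{k'})$ shifts each $t_l$ by at most $\ell/\sqrt d$. It therefore changes this norm by at most $\ell/4$. Let $Q$ attain the maximum defining $S$. For $i\in Q$, $j\notin Q$ and every shift $z$, (9) gives
$$\int g_{i,k}(x)\wedge g_{j,k'}(x+z)\,dx\le\delta:=\exp\{-(\sqrt S-\ell/4)_+^2\}.$$

Let $A(k,x)$ maximise $g_{j,k}(x)$ over $j$, and let $O=\{A\in Q\}$. Since $\pi_k(x)\le g_{A(k,x),k}(x)$, a stationary step of $R$ or $T$ goes from $O$ to $O^c$ with probability at most $J^2\delta$. Hence $\mathcal E_P(1_O)\le(2m+1)J^2\delta$.

The same integral bound, with $k'=k$ and $z=0$, shows that $\Pi(O)$ and $\Pi(O^c)$ are at least $(1-J\delta)\min_jw_j$. This proves (a) when $J\delta\le\frac12$. Otherwise (a) follows from $\mathrm{Gap}\le2$.

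(b) The graph with edges $\{ij:S_{ij}\le S\}$ is connected, because it has an edge across every cut. We have $\beta_n|\mu_i-\mu_j|^2\le1$, so (9) gives $\int g_{i,n}\wedge g_{j,n}\ge\frac12e^{-2S-\kappa/4}$ on these edges. Now apply (13), Lemma 3 and Proposition 1. ∎

### 6.3 Proof of Theorem 2

The generator of $Z$ is $L=n^2(P-I)$. Put $\mathcal E_d=n^2\mathcal E_P$ and $N_d(f)=\|f\|^2+\mathcal E_d(f)$.

The distance in $\Gamma$ between $(i,s)$ and $(j,s)$ is $2(\tau_{ij}-s)_+$. So the first part of (A4) implies that, for $F\in C(\Gamma)$,
$$\max_{j,k}\|F(Y(k,\cdot))-F_j(k/n)\|_{L^2(g_{j,k})}\to0.\tag{14}$$
In particular $\Pi\circ Y^{-1}\Rightarrow\nu$, and $Y(Z_0)\to B_0$ in probability.

**Lemma 4 (Compactness and lower bound).** *For all $f\in L^2(\Pi)$ and large $d$,*
$$\max_{j,k}\|f(k,\cdot)\|^2_{L^2(g_{j,k})}\le CN_d(f).\tag{15}$$
*If $N_d(f_d)$ is bounded, then every subsequence has a further subsequence along which, for some $F\in\mathcal H$,*
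$$\|f_d-F\circ Y\|\to0\qquad\text{and}\qquad\liminf\mathcal E_d(f_d)\ge\mathcal E(F).$$

*Proof.* Use the notation of Lemma 1. By (10) and (11), each of
$$v_{j,k},\qquad\mathrm{Var}_{\pi_n}u(n,\cdot),\qquad\|f(k,\cdot)-u_{j,k}\|^2_{L^2(g_{j,k})}$$
is at most $C\mathcal E_d(f)/n$. By (12), $n\sum_k(u_{j,k+1}-u_{j,k})^2\le C\mathcal E_d(f)$. Also $(n+1)^{-1}\sum_ku_{j,k}^2\le\|f\|^2/w_j$. So the linear interpolation of $k/n\mapsto u_{j,k}$ has squared $H^1$ norm, and hence squared supremum norm, at most $CN_d(f)$. This proves (15).

If $N_d(f_d)$ is bounded, these interpolations converge uniformly along a subsequence to functions $F_j\in H^1[0,1]$. The bound on $\mathrm{Var}_{\pi_n}$ gives $F_i(1)=F_j(1)$. For $s>\tau_{ij}$, (A3) and (8) give $F_i(s)=F_j(s)$. By continuity the $F_j$ define an element $F\in\mathcal H$, and (14) gives $\|f_d-F\circ Y\|\to0$.

Fix a partition $(t_l)$ of $[0,1]$. Applying Cauchy–Schwarz on each cell and using (A1),
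$$\liminf\ n\sum_ka_{j,k}(u_{j,k+1}-u_{j,k})^2\ge\sum_l\frac{[F_j(t_{l+1})-F_j(t_l)]^2}{\rho_j(t_{l+1})-\rho_j(t_l)}.$$
The supremum of the right side over partitions is $\int(dF_j/d\rho_j)^2d\rho_j=\int a_jF_j'^2\,ds$. Since $\eta\to\infty$, (12) completes the proof. ∎

**Lemma 5 (Upper bound).** *For every $F\in\mathcal H$ there are functions $f_d$ with $\sup|f_d-F\circ Y|\to0$ and $\limsup\mathcal E_d(f_d)\le\mathcal E(F)$.*

*Proof.* Let $\mathcal T=\{0,1\}\cup\{\tau_{ij}\}$. Call $F\in\mathcal H$ *simple* if there is a partition $(t_l)$ containing $\mathcal T$ such that each $F_j$ is affine in $\rho_j$ on every cell, and constant on every cell that touches $\mathcal T$.

Simple functions are dense in $\mathcal H$. To see this, first compose all the $F_j$ with the map that fixes $\mathcal T$, is constant within $\epsilon$ of each point of $\mathcal T$, and is linear in between. As $\epsilon\to0$ the compositions converge in $H^1$. Then interpolate affinely in $\rho_j$ on fine partitions. Both steps stay in $\mathcal H$, the second because (A3) makes $\rho_i-\rho_j$ constant on $[\tau_{ij},1]$. Convergence in $H^1$ implies uniform convergence, so by a diagonal argument we may assume that $F$ is simple.

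Put $k_l=\lceil nt_l\rceil$. For $k_l\le k<k_{l+1}$, call the classes of the relation $\tau_{ij}\le t_l$ the *clusters* at level $k$. Choose a representative $j(Q)$ of each cluster $Q$. Define $\varphi_{j,k}$ by setting $\varphi_{j,k_l}=F_j(t_l)$ and, within each cell, taking the increments $\Delta_{j,k}=\varphi_{j,k+1}-\varphi_{j,k}$ proportional to $1/a_{j(Q),k}$ for $j\in Q$.

By (A1), we have $\Delta_{j,k}=O(1/n)$ and $\max_{j,k}|\varphi_{j,k}-F_j(k/n)|\to0$. Writing $w(Q)=\sum_{j\in Q}w_j$, we also have
$$\frac n2\sum_k\sum_Qw(Q)\,a_{j(Q),k}\,\Delta_{j(Q),k}^2\to\mathcal E(F).\tag{16}$$
Since $F$ is simple, there is $\epsilon>0$ such that, for large $d$:

- $\Delta_{j,k}=0$ whenever $k/n$ is within $2\epsilon$ of $\mathcal T$;
- $\varphi_{i,k}=\varphi_{j,k}$ whenever $k/n\ge\tau_{ij}-2\epsilon$.

Set $f_d(k,x)=\varphi_{A(k,x),k}$, so that $\sup|f_d-F\circ Y|\to0$. These functions are uniformly bounded, so $\epsilon$-leaks contribute $o(n^{-2})$ to $\mathcal E_{R^m}(f_d)$ and to $\mathcal E_T(f_d)$. Any other transition of $R^m$ leaves $f_d$ unchanged. Thus $\mathcal E_{R^m}(f_d)=o(n^{-2})$.

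Now consider a transition of $T$ between levels $k$ and $k+1$ which is not an $\epsilon$-leak. It changes $f_d$ only if $k/n$ is more than $2\epsilon$ from $\mathcal T$ and $x$ lies in
$$\Omega_{Q,k}=\{x:A(k,x)\in Q,\ A(k+1,x)\in Q\}$$
for some cluster $Q$. The change is then $\pm\Delta_{j(Q),k}$.

For such $k$, and at both levels, components outside $Q$ give mass $o(1)$ to $\Omega_{Q,k}$, by (A4). Components in $Q$ are within $o(1)$ of component $j(Q)$ in $L^1$, by (A3). Both statements are uniform in $k$. Therefore
$$\int_{\Omega_{Q,k}}\pi_k\wedge\pi_{k+1}\le w(Q)\,a_{j(Q),k}+o(1),$$
and (16) yields $\limsup n^2\mathcal E_T(f_d)\le\mathcal E(F)$.

Finally, Minkowski's inequality over the three stages of an iteration gives $\mathcal E_P^{1/2}\le\mathcal E_T^{1/2}+2\mathcal E_{R^m}^{1/2}$. ∎

*Proof of (b).* Applying Lemma 5 to a minimiser for $\lambda$ gives $\limsup n^2\mathrm{Gap}\le\lambda$.

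Conversely, take $f_d$ with mean $0$, norm $1$ and $\mathcal E_d(f_d)\le n^2\mathrm{Gap}+1/d$. Any limit $F$ from Lemma 4 has mean $0$ and norm $1$ under $\nu$, so $\mathcal E(F)\ge\lambda$. Hence $\liminf n^2\mathrm{Gap}\ge\lambda$. ∎

*Proof of (a).* We first show, by a standard capacity argument (cf. Fukushima et al. 2011), that for bounded $f$ and our initial law,
$$\mathbb P\Big(\sup_{r\le t}|f(Z_r)|>\epsilon\Big)\le Ce^t\epsilon^{-1}N_d(f)^{1/2}.\tag{17}$$
Let $\zeta$ be the first entry time of $O=\{|f|>\epsilon\}$, and let $h(z)=\mathbb E_ze^{-\zeta}$. Then $h=1$ on $O$, and conditioning on the first iteration gives $(I-L)h=0$ off $O$. The function $\tilde h=1\wedge|f|/\epsilon$ also equals $1$ on $O$, so $\langle(I-L)h,\tilde h-h\rangle=0$. Hence
$$N_d(h)\le N_d(\tilde h)\le\epsilon^{-2}N_d(f).$$
Since $\mathbb P(\zeta\le t)\le e^t\,\mathbb Eh(Z_0)$, (17) follows from (15).

Let $\mathcal L$ be the Feller generator of $B$. Fix $G\in C(\Gamma)$, and put
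$$F=(I-\mathcal L)^{-1}G,\qquad f_d=(I-L)^{-1}(G\circ Y).$$
Then $|f_d|\le\|G\|_\infty$ and $N_d(f_d)=\langle f_d,G\circ Y\rangle\le\|G\|_\infty^2$.

The functional $\Psi_d(f)=N_d(f)-2\langle f,G\circ Y\rangle$ satisfies $\Psi_d(f)-\Psi_d(f_d)=N_d(f-f_d)$. Likewise $F$ minimises the corresponding functional $\Psi$ on $\mathcal H$. Lemma 4 therefore gives $\liminf\Psi_d(f_d)\ge\Psi(F)$. The functions $\tilde f_d$ supplied for $F$ by Lemma 5 satisfy $\limsup\Psi_d(\tilde f_d)\le\Psi(F)$. It follows that $N_d(\tilde f_d-f_d)\to0$.

By (17) and boundedness, for every $t$,
$$\mathbb E\sup_{r\le t}|f_d(Z_r)-F(Y(Z_r))|\to0.$$
Moreover,
$$f_d(Z_t)-\int_0^t[f_d(Z_r)-G(Y(Z_r))]\,dr$$
is a martingale. So $F(Y(Z_\cdot))$ is uniformly approximated by a martingale plus the integral of a uniformly bounded process.

Such $F$ are dense in $C(\Gamma)$, and $\Gamma$ is compact. This is the tightness criterion of Ethier and Kurtz (1986, Chapter 3, Theorems 9.1 and 9.4). Passing to the limit in the martingales shows that every limit point solves the martingale problem for $\mathcal L$ started at $B_0$. For a Feller generator the solution is unique (ibid., Chapter 4, Theorem 4.1). ∎

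*Proof of (c).* Let $p_t$ be the density of $Z_t$ with respect to $\Pi$. By the spectral theorem, $N_d(e^{tL}f)\le(1+1/t)\|f\|^2$. So (15) gives
$$|\langle p_t,f\rangle|=|\mathbb E(e^{tL}f)(Z_0)|\le C(1+1/t)^{1/2}\|f\|,$$
and $\|p_t\|$ is bounded in $d$. Since $p_t=e^{tL/2}p_{t/2}$, the sequence $N_d(p_t)$ is bounded too.

By Lemma 4, every subsequence has a further subsequence along which $\|p_t-F\circ Y\|\to0$ for some $F\in\mathcal H$. By (a), $F$ is the $\nu$-density of $B_t$. Hence $\int|p_t-1|\,d\Pi\to\int|F-1|\,d\nu$. ∎

### 6.4 Proof of Theorem 3

We first give a criterion for (A4). Let $\xi_{j,k}$ be the mean of $g_{j,k}$, and let $A(k,x)$ be the index of the nearest mean at level $k$.

**Lemma 6.** *Suppose that $a_{j,k}\ge a_*$, that $m$ and $n$ are bounded by powers of $d$, and that the $R_k$ are RWM kernels with centred Gaussian increments. Let $b_k>0$ satisfy $\frac12\le b_{k+1}/b_k\le2$. Suppose that for each $\epsilon>0$ there is $\delta>0$ such that, for large $d$ and $k/n\le1-\epsilon$:*

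- *$-\nabla^2\log g_{j,k}\succeq b_kI$, and the increment covariance is at most $b_k^{-1}I$;*
- *$\sqrt{b_k}\,|\xi_{i,k}-\xi_{j,k}|\ge d^\delta$ whenever $k/n\le\tau_{ij}-\epsilon$.*

*Then (A4) holds.*

*Proof.* Fix $\epsilon$, and take the $\delta$ corresponding to $\epsilon/2$. Let $k/n\le\tau_{il}-\epsilon$ and $|k'-k|\le1$. Let $X\sim g_{l,k}$, and let $W$ be either $X$ or the RWM proposal from $X$. Applying (8) to linear functions gives $|\xi_{l,k'}-\xi_{l,k}|\le Cb_k^{-1/2}$.

If $A(k',W)=i$, then $W$ is at least as close to $\xi_{i,k'}$ as to $\xi_{l,k'}$. With $e$ the unit vector along $\xi_{i,k'}-\xi_{l,k'}$, this implies
$$\langle W-\xi_{l,k},e\rangle\ge(d^\delta/3-C)\,b_k^{-1/2}.$$
By the sub-Gaussian bound, this event has probability at most $\exp(-cd^{2\delta})$. The first part of (A4) follows.

A stationary state is $(k,X)$ with $X\sim g_{l,k}$, for a random pair $(l,k)$. The states before and after one step of $R$ or $T$ are both of the form $(k',W)$. If the step is an $\epsilon$-leak with labels $i$ and $j$, then $\max(\tau_{il},\tau_{jl})\ge\tau_{ij}\ge k/n+\epsilon$. So one of boundedly many events of the above kind occurs.

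By the ultrametric inequality again, an $\epsilon$-leak of $R^m$ requires an $\epsilon$-leak in one of its $m$ steps. Its probability is therefore at most $Cm\exp(-cd^{2\delta})=o(n^{-2})$. ∎

Now take the setting of Theorem 3. The triangle inequality makes the $\tau_{ij}$ ultrametric, and uniformly in $k$,
$$\beta_k|\mu_i-\mu_j|^2=d^{\theta(\tau_{ij}-k/n)+o(1)}.$$

- By (13), (A1) holds along subsequences.
- Taylor's theorem and $\mathbb E\nabla U=0$ bound the Kullback–Leibler divergence between $g_{i,k}$ and $g_{j,k}$ by $\kappa\beta_k|\mu_i-\mu_j|^2/2$. Pinsker's inequality gives (A3).
- Since all $\tau_{ij}<1$, the overlaps at level $n$ tend to $1$. Lemma 3, with the change of variables $x\mapsto\sqrt{\beta_k}\,x$, and (6) give (A2).
- Since $\xi_{i,k}-\xi_{j,k}=\mu_i-\mu_j$, Lemma 6 with $b_k=\beta_k$ gives (A4).

If $g$ is Gaussian then $\mathrm{Var}(\beta U)=d/2$ at every $\beta$. So Lemma 2, with $\sigma^2=\ell^2/2$, gives $a_{j,k}\to a$ uniformly.

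It remains to compute $\lambda$. Let $\tau_*=\theta_*/\theta$, and write $F_j=\bar F+\tilde F_j$ with $\bar F=\sum_jw_jF_j$. Both $\mathcal E(F)$ and $\mathrm{Var}_\nu F$ split into a term from $\bar F$ and a term from $\tilde F$. Each $\tilde F_j$ vanishes on $[\tau_*,1]$. The sharp one-dimensional Poincaré inequalities are
$$\int\bar F'^2\ge\pi^2\,\mathrm{Var}\,\bar F,\qquad\int\tilde F_j'^2\ge\frac{\pi^2}{4\tau_*^2}\int\tilde F_j^2.$$

Equality is attained in $\mathcal H$ in both cases. For the first, take $F_j=\cos\pi s$. For the second, take $F_j=c_j\cos(\pi s/(2\tau_*))1_{s\le\tau_*}$, where $(c_j)\ne0$ is constant on the classes of the relation $\tau_{ij}<\tau_*$ and $\sum_jw_jc_j=0$. Such a vector exists because there are at least two classes.

Thus $\lambda=a\pi^2/[2\max(1,2\tau_*)^2]$, and Theorem 2(b) gives (7). ∎

### 6.5 Proof of Theorem 4

Since $n_2=o(\sqrt d)$, we have $n\sim n_1\sim\sqrt d/\ell$. Take $\tau_{ij}=1$ for $i\ne j$, so that (A3) is vacuous.

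Each $g_j^{(s)}$ is regular with mode point $\mu_j$, and $|\nabla V_j(x)|\le(\kappa-1)|x-\mu_j|$. The Poincaré inequality gives $\mathrm{Var}_{g_j^{(s)}}V_j\le(\kappa-1)^2d$. Lemma 2 with $V=V_j/n_1$ then bounds $a_{j,k}$ below for $k<n_1$.

In case (a), $I_j$ is continuous, being a uniform limit of continuous functions. The same lemma gives
$$a_{j,k}-2\Phi\big(-\ell\sqrt{I_j(k/n)}/2\big)\to0\quad\text{uniformly over }k<n_1.$$

In the Gaussian version, the components for $k\le n_1$ are again regular with mode point $\mu_j$. Let $e^{t_l}\in[\kappa^{-1},1]$ be the eigenvalues of $\Sigma_j$, and put $\epsilon_l=e^{t_l/n_1}-1$. For $p_0=g_{j,k}$ and $V=\log(g_{j,k+1}/g_{j,k})$,
$$\mathrm{Var}_{p_t}V=\frac12\sum_l\frac{\epsilon_l^2}{(1+t\epsilon_l)^2}=(1+o(1))\frac{\ell^2}{2d}\sum_lt_l^2 .$$
So Lemma 2 gives the lower bound here too, and the limit in case (b).

For $k\ge n_1$, the projection $E$ has rank less than $J$, and (9) gives $a_{j,k}\ge\frac12(4/5)^{J-1}$. These $o(n)$ levels do not affect the limit in (A1). This establishes (A1), along subsequences in general and along the whole sequence in cases (a) and (b).

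Under $x\mapsto M_l^{-1}x$, the components at level $n_1+l$ become Gaussians with identity covariance. At level $n$ their means are within distance $1$ of each other, so their overlaps are at least $2\Phi(-\frac12)$. Lemma 3 gives $\gamma=c/d$, and (6) gives (A2).

Finally, for $k\le n_1$ we have $|\xi_{j,k}-\mu_j|\le\sqrt d$, and hence $|\xi_{i,k}-\xi_{j,k}|\ge\sqrt d$ for $i\ne j$. For large $d$ these levels include every $k\le(1-\epsilon)n$. Lemma 6 with $b_k=1$ gives (A4). ∎

### 6.6 Proof of Proposition 2

Let $h_{j,k}$ be the differential entropy of $g_{j,k}$. There are $2n+2$ of these numbers, and $|h_{1,0}-h_{2,0}|=d|\log\sigma|$. So some $t$ between $h_{1,0}$ and $h_{2,0}$ is at distance at least $3r$ from all of them, where $r=c_0d/n$ and $c_0=\min(1,|\log\sigma|/18)$.

If $n^2\ge c_1d/\log(md)$, the claim follows from $\mathrm{Gap}\le6/n^2$. Otherwise
$$r\ge r^2/d\ge(c_0^2/c_1)\log(md).$$

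Bobkov and Madiman (2011) prove that if $X$ has a log-concave density $g$ on $\mathbb R^d$ with entropy $h$, then
$$\mathbb P(|\log g(X)+h|\ge r)\le4e^{-cr^2/d},\qquad0\le r\le2d,$$
with $c$ universal. Choose the constant $c_1$ so small that $n\le\sqrt d$, $r\ge\log2$ and
$$\delta:=4e^{-cr^2/d}+e^{-r}\le(md)^{-3}.$$

Put $H(k,x)=-\log\pi_k(x)$. We always have $\pi_k\ge g_{j,k}/2$. By Markov's inequality, $\pi_k\le e^rg_{j,k}$ outside a set of $g_{j,k}$-probability at most $e^{-r}$. So $|H-h_{j,k}|<2r$ with $g_{j,k}$-probability at least $1-\delta$.

It follows that $\Pi(|H-t|\le r)\le\delta$. Considering the two components at level $0$ also shows that $O=\{H<t\}$ and its complement each have mass at least $(1-\delta)/(2n+2)$.

A proposal of $R$ or $T$ from $\{H<t-r\}$ into $O^c$ is accepted with probability at most $e^{-r}\le\delta$. Hence $\mathcal E_P(1_O)\le2(2m+1)\delta$, and $\mathrm{Gap}\le Cmn\delta\le C/d$. ∎

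## References

Andrieu, C., Lee, A., Power, S., Wang, A.Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34. arXiv:2211.08959.

Atchadé, Y.F., Roberts, G.O., Rosenthal, J.S. (2011). Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo. *Stat. Comput.* 21.

Bakry, D., Gentil, I., Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Barret, F., von Renesse, M. (2014). Averaging principle for diffusion processes via Dirichlet forms. *Potential Anal.* 41.

Baxendale, P.H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15.

Bobkov, S., Madiman, M. (2011). Concentration of the information in data with log-concave distributions. *Ann. Probab.* 39.

Ethier, S.N., Kurtz, T.G. (1986). *Markov Processes: Characterization and Convergence.* Wiley.

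Freidlin, M.I., Wentzell, A.D. (1993). Diffusion processes on graphs and the averaging principle. *Ann. Probab.* 21.

Fukushima, M., Oshima, Y., Takeda, M. (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd edn. De Gruyter.

Ge, R., Lee, H., Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793.

Kuwae, K., Shioya, T. (2003). Convergence of spectral structures. *Comm. Anal. Geom.* 11.

Lee, H., Santana-Gijzen, M. (2024). Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553.

Lee, H., Santana-Gijzen, M. (2025). Sampling from multimodal distributions with warm starts. arXiv:2512.17977.

Marinari, E., Parisi, G. (1992). Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.* 19.

Mosco, U. (1994). Composite media and asymptotic Dirichlet forms. *J. Funct. Anal.* 123.

Neal, R.M. (2001). Annealed importance sampling. *Stat. Comput.* 11.

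Qin, Q. (2026). Decomposition bounds for MCMC with mixture targets. arXiv:2611.20513.

Roberts, G.O., Rosenthal, J.S. (2014). Minimising MCMC variance via diffusion limits, with an application to simulated tempering. *Ann. Appl. Probab.* 24.

Roberts, G.O., Rosenthal, J.S., Tawn, N.G. (2022). Skew Brownian motion and complexity of the ALPS algorithm. *J. Appl. Probab.* 59. arXiv:2009.12424.

Rudzis, P. (2026). Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.

Tawn, N.G., Moores, M.T., Roberts, G.O. (2021). Annealed leap-point sampler for multimodal target distributions. arXiv:2112.12908.

Tawn, N.G., Roberts, G.O., Rosenthal, J.S. (2020). Weight-preserving simulated tempering. *Stat. Comput.* 30. arXiv:1808.04782.

Woodard, D.B., Schmidler, S.C., Huber, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.* 14.

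Zanella, G., Bédard, M., Kendall, W.S. (2017). A Dirichlet form approach to MCMC optimal scaling. *Stochastic Process. Appl.* 127.

Zhou, Q. (2025). Polynomial mixing times of simulated tempering for mixture targets by conductance decomposition. arXiv:2511.00708.
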